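\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ghat}{\widehat{G}_{s,n}^{\gamma}}
\newcommand{\Gcheck}{\check{G}_{s,n}^{\gamma}}
\newcommand{\toP}{\xrightarrow{P}}

\newtheorem{Thm}{Theorem}
\newtheorem{Assume}{Assumption}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf A Short Consistency Proof for Mixture Proportion Estimation in Positive--Unlabeled Learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In positive--unlabeled (PU) learning one observes a sample from a two--component mixture and a second sample from one of its components. \citet{LinLong} estimate the mixture proportion by scoring both samples with a classifier and passing the scores to a one--dimensional method. Their main result is that two such estimators, C-PS and C-ROC, are consistent. We give a short proof of both statements. One linear identity for the true classifier bounds the Storey ratio of the scores, which settles C-ROC. One deterministic inequality bounds C-PS below by the same ratio. The only outside tools are the Markov and Dvoretzky--Kiefer--Wolfowitz inequalities. The argument never approximates the distribution of the true classifier, so the assumption that this distribution has a bounded density can be dropped. It also allows a wider range of tuning parameters.
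\end{abstract}

\section{Introduction}\label{sec:intro}

Consider two independent i.i.d.\ samples
\begin{equation}\label{eq:model}
X_1,\ldots,X_n \sim F=\alpha F_0+(1-\alpha)F_1,
\qquad
X_{L,1},\ldots,X_{L,m}\sim F_1
\end{equation}
in $\mathbb{R}^p$, called the unlabeled and the positive sample. Write $f$ and $f_1$ for the densities of $F$ and $F_1$ with respect to a measure $\mu$. Since $F_0$ is unrestricted, the data determine only the smallest value $\alpha_0$ of $\alpha$ for which \eqref{eq:model} can hold. Mixture proportion estimation is the problem of estimating $\alpha_0$.

Classifiers have long been used for this purpose. \citet{Blanchard2010} and \citet{Scott2015} estimate $1-\alpha_0$ through the smallest ratio $F(A)/F_1(A)$ over a class of sets $A$. \citet{Jain2016} show that $\alpha_0$ is unchanged when each observation is replaced by its true probability of belonging to the positive sample. \citet{Menon2015} and \citet{Blanchard2016} express mixture proportions through the extreme values of that probability. \citet{Garg2021} and \citet{Nakajima2021} optimize a threshold on the scores of a trained classifier. The former bound the error relative to the best ratio available to that classifier, and the latter bound it in terms of excess ranking risk.

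\citet{LinLong} apply two methods from multiple testing to the scores. C-PS uses the isotonic regression method of \citet{PatraSen}, and C-ROC evaluates the ratio of \citet{Storey2002} at a high quantile. Their Theorems 3 and 4 state that these estimators are consistent, and we know of no other proof of either. The proofs pass through two intermediate theorems and seven lemmas. They first show that the empirical distributions of the scores converge uniformly, at a polynomial rate, to the distributions of the true classifier. They then study the shape of these limits for C-ROC and the convexity of the isotonic criterion for C-PS.

Here we prove both theorems without those steps. We rely on two observations. First, the inequality $F\ge(1-\alpha_0)F_1$ survives any transformation of the data. Neither estimator can therefore exceed $\alpha_0$ by more than sampling error, however poor the classifier. Second, for any candidate value $\gamma$, the function $(1-\gamma)f_1-f$ is the pooled density times an \emph{affine} function of the true classifier. The $L^1$ error of the trained classifier therefore controls underestimation directly.

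Section \ref{sec:background} fixes notation. Section \ref{sec:reduction} states the bound on the Storey ratio. Section \ref{sec:estimation} states the two consistency theorems and compares them with the original ones, and Section \ref{sec:conclusion} concludes. The theorems are proved in Appendix \ref{sec:proofs} and the one supporting lemma in Appendix \ref{sec:lemma}.

\section{Background and Estimation Procedure}\label{sec:background}

\subsection{The Identifiable Parameter $\alpha_0$}

The target of estimation is
\begin{equation}\label{eq:alpha0}
\alpha_0:=\inf\left\{\gamma\in(0,1]:\frac{F-(1-\gamma)F_1}{\gamma}\text{ is a c.d.f.}\right\}.
\end{equation}
We use it in the following well known form \citep{Blanchard2010,PatraSen}. For every real $\gamma\le1$,
\begin{equation}\label{eq:char}
f\ge(1-\gamma)f_1\quad\mu\text{-a.e.}\qquad\Longleftrightarrow\qquad\gamma\ge\alpha_0.
\end{equation}
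Indeed, for $\gamma\in(0,1]$ the left side says that $(f-(1-\gamma)f_1)/\gamma$ is a probability density, which is the condition in \eqref{eq:alpha0}. The values $\gamma\le1$ satisfying the left side form an interval containing $1$. This interval is closed under limits of sequences, and integration shows that it contains no negative number. Hence it is $[\alpha_0,1]$. Allowing negative $\gamma$ will spare us a separate treatment of $\alpha_0=0$.

\subsection{Classifier Scores}

As in \citet{LinLong}, $\pi=m/(m+n)\in(0,1)$ is held fixed as $n\to\infty$. The pooled density and the true classifier are
\[
h:=\pi f_1+(1-\pi)f,\qquad C:=\pi f_1/h,
\]
with $C:=0$ where $h=0$. Also as in that paper, an estimate $C_n:\mathbb{R}^p\to[0,1]$ of $C$ is trained on data independent of \eqref{eq:model}. Both estimators are functions of the empirical c.d.f.s of its scores,
\[
G_n(t):=\frac1n\sum_{i=1}^n\mathbf{1}\{C_n(X_i)\le t\},\qquad
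G_{L,n}(t):=\frac1m\sum_{i=1}^m\mathbf{1}\{C_n(X_{L,i})\le t\}.
\]
Let $S_n(t):=1-G_{L,n}(t)$ be the fraction of the positive sample scoring above $t$. When $S_n(t)>0$, the \emph{Storey ratio} is
\[
k_n(t):=\frac{G_n(t)-G_{L,n}(t)}{S_n(t)}.
\]

\section{Dimension Reduction via a Trained Classifier}\label{sec:reduction}

Two errors enter the analysis. The first is the classifier error
\[
\delta_n:=\int|C_n-C|\,h\,d\mu .
\]
\citet{LinLong} assume a polynomial rate for $\E|C_n(X)-C(X)|$ and use it for both $X\sim F$ and $X\sim F_1$. In our notation this reads as follows.

\begin{Assume}\label{ass:rate}
$\E\,\delta_n=O(n^{-\tau})$ for some $\tau>0$.
\end{Assume}

The second is the sampling error, which we measure with $C_n$ held fixed. Put
\[
H_n(t):=F\{x:C_n(x)\le t\},\qquad H_{L,n}(t):=F_1\{x:C_n(x)\le t\}.
\]
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Massart1990} states that the empirical c.d.f.\ $\widehat H$ of $N$ i.i.d.\ draws from any c.d.f.\ $H$ on $\mathbb{R}$ satisfies $P(\|\widehat H-H\|_\infty>x)\le2e^{-2Nx^2}$ for all $x>0$. Applied conditionally on $C_n$, it gives
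\begin{equation}\label{eq:dkw}
\epsilon_n:=\|G_n-H_n\|_\infty+\|G_{L,n}-H_{L,n}\|_\infty=O_P(n^{-1/2}).
\end{equation}

The next theorem bounds the Storey ratio in terms of these two errors. It is deterministic and holds for every classifier $C_n$ and every sample.

\begin{Thm}\label{thm:ratio}
Fix a real number $\gamma<\alpha_0$. There are constants $t_\gamma<s$, $w>0$ and $K<\infty$, depending only on $F$, $F_1$, $\pi$ and $\gamma$, such that
\begin{itemize}
\item[(a)] $k_n(t)\le\alpha_0+\epsilon_n/S_n(t)$ for all $t$ with $S_n(t)>0$;
\item[(b)] $k_n(t)\ge\gamma-K(\delta_n+\epsilon_n)/S_n(t)$ for all $t\ge t_\gamma$ with $S_n(t)>0$;
\item[(c)] $S_n(s)\ge w-K(\delta_n+\epsilon_n)$.
\end{itemize}
\end{Thm}

The proof is in Section \ref{prf:ratio}. In words, every threshold beyond $t_\gamma$ gives a ratio nearly in $[\gamma,\alpha_0]$ if enough positive scores lie above it, and the fixed threshold $s$ has this property. Applying DKW to the scores of a fixed classifier is also the approach of \citet{Garg2021}, and part (a) is essentially one side of their Lemma 1. Part (b) uses the comparison behind the standard excess risk bound for plug--in classifiers \citep[Theorem 2.2]{DGL}.

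\section{Estimation of $\alpha_0$}\label{sec:estimation}

\citet{LinLong} state their tuning conditions in terms of $\beta:=\min(\tau/3,1/2)$. Besides Assumption \ref{ass:rate}, they assume that the c.d.f.s $G$ and $G_L$ of $C(X)$, under $F$ and $F_1$ respectively, have bounded densities. Theorems \ref{thm:ps} and \ref{thm:roc} do not use this second assumption.

\subsection{C-PS}

For $\gamma\in(0,1]$ let
\[
\Ghat:=\frac{G_n-(1-\gamma)G_{L,n}}{\gamma}.
\]
Write $d_n$ for the distance in $L^2(dG_n)$, and let $\Gcheck$ be a c.d.f.\ nearest to $\Ghat$ in this distance. Given a tolerance $b_n>0$, call $\gamma\in(0,1]$ \emph{feasible} if
\[
\gamma\,d_n(\Ghat,\Gcheck)\le b_n .
\]
The value $\gamma=1$ is always feasible. The C-PS estimator $\widehat\alpha_0$ is the infimum of the feasible values.

\begin{Thm}\label{thm:ps}
If $\delta_n\toP0$, $b_n\to0$ and $\sqrt n\,b_n\to\infty$, then $\widehat\alpha_0\toP\alpha_0$.
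\end{Thm}

The proof is in Section \ref{prf:ps}. Theorem 3 of \citet{LinLong} concerns $b_n=c_n/n^{\beta-\eta}$, where $\eta\in(0,\beta)$, $c_n\to\infty$ and $c_n=o(n^{\beta-\eta})$. It is a special case of Theorem \ref{thm:ps}, because then $b_n\to0$ and $\sqrt n\,b_n\ge c_n\to\infty$, while Assumption \ref{ass:rate} gives $\delta_n\toP0$.

\subsection{C-ROC}

For $q>0$ and $n\ge2$ let
\[
Q_n:=\inf\{t:G_{L,n}(t)\ge1-n^{-q}\},\qquad\widehat t:=Q_n-n^{-1}.
\]
The C-ROC estimator is $k_n(\widehat t\,)$.

\begin{Thm}\label{thm:roc}
If $0<q<1/2$ and $n^q\delta_n\toP0$, then $k_n(\widehat t\,)\toP\alpha_0$.
\end{Thm}

The proof is in Section \ref{prf:roc}. Under Assumption \ref{ass:rate}, Markov's inequality shows that the hypotheses hold for all $0<q<\min(\tau,1/2)$. This contains the range $0<q<\beta$ of Theorem 4 of \citet{LinLong}.

\subsection{Connection with the Original Proofs}

For C-ROC, Lemmas 1--4 of \citet{LinLong} establish a monotone likelihood ratio, a stochastic ordering, monotonicity of the population Storey ratio, and its limit at the right endpoint of the support of $G_L$. The threshold $\widehat t$ must then be shown to approach that endpoint while staying below it. Theorem \ref{thm:ratio} replaces all of this, since it only asks that $\widehat t$ exceed a fixed number.

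For C-PS, their Lemmas 5--7 give a rate in the distance $d_n$, the limit of the criterion, and convexity of the feasible set. The delicate point is that the criterion stays away from zero when $\gamma<\alpha_0$. Their Lemma 6 infers this from the fact that $\Ghat$ is eventually not a c.d.f., without a quantitative bound. Lemma \ref{lem:compare} below gives such a bound, and it uses no property of $\Gcheck$ other than $\Gcheck\le1$.

Their two intermediate theorems play no part in our argument. For completeness we recover them as well, the second with $\tau/2$ in place of $\tau/3$.

\begin{Thm}\label{thm:extra}
(a) Replacing $(F,F_1)$ by $(G,G_L)$ in \eqref{eq:alpha0} does not change $\alpha_0$.

(b) If Assumption \ref{ass:rate} holds and $G$ and $G_L$ have densities bounded by $B$, then
\[
\|G_n-G\|_\infty+\|G_{L,n}-G_L\|_\infty=O_P\big(n^{-\min(\tau/2,\,1/2)}\big).
\]
\end{Thm}

The proof is in Section \ref{prf:extra}. Part (a) goes back to \citet{Jain2016}.

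\section{Conclusion}\label{sec:conclusion}

Consistency of C-PS and of C-ROC follows from a single deterministic bound on the Storey ratio. No regularity of the scores is required. The results therefore cover discrete features, for which $C(X)$ has no density. For C-PS, the classifier may converge arbitrarily slowly, and the tolerance can be chosen exactly as in the one--dimensional theory of \citet{PatraSen}, without knowledge of $\tau$. Like the original theorems, ours concern a classifier trained on independent data and explicit tuning sequences. They do not cover the out--of--bag and tuning--free variants used in the experiments of \citet{LinLong}.

\clearpage
\begin{center}
{\LARGE\bf Technical Notes}
\end{center}

\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Theorems}\label{sec:proofs}

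\subsection{Proof of Theorem \ref{thm:ratio}}\label{prf:ratio}

For any $\gamma\le1$ and any $t$ with $S_n(t)>0$,
\begin{equation}\label{eq:tail}
S_n(t)\big(k_n(t)-\gamma\big)=(1-\gamma)\big(1-G_{L,n}(t)\big)-\big(1-G_n(t)\big).
\end{equation}
By the definition of $\epsilon_n$, this quantity is within $\max(1,1-\gamma)\,\epsilon_n$ of
\[
I_\gamma(t):=\int_{\{C_n>t\}}\big((1-\gamma)f_1-f\big)\,d\mu .
\]

\noindent\textbf{Part (a).} By \eqref{eq:char}, $I_{\alpha_0}(t)\le0$. Hence $S_n(t)(k_n(t)-\alpha_0)\le\epsilon_n$.

\medskip
\noindent\textbf{Part (b).} Put $t_\gamma:=\pi/\big(\pi+(1-\pi)(1-\gamma)\big)$. Substituting $Ch=\pi f_1$ verifies the identity
\begin{equation}\label{eq:identity}
(1-\gamma)f_1-f=\frac{(C-t_\gamma)\,h}{(1-\pi)\,t_\gamma}.
\end{equation}
If $t\ge t_\gamma$, then $C-t_\gamma\ge-|C_n-C|$ on $\{C_n>t\}$. Therefore $I_\gamma(t)\ge-\delta_n/((1-\pi)t_\gamma)$.

\medskip
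\noindent\textbf{Part (c).} Since $\gamma<\alpha_0$, the set $\{(1-\gamma)f_1>f\}$ has positive $\mu$-measure by \eqref{eq:char}. On this set $f_1>0$, and $C>t_\gamma$ by \eqref{eq:identity}. So there is $\rho>0$ with $w:=F_1\{C>t_\gamma+2\rho\}>0$. Let $s:=t_\gamma+\rho$. By Markov's inequality and $\pi f_1\le h$,
\[
S_n(s)+\epsilon_n\;\ge\;F_1\{C_n>s\}\;\ge\;w-F_1\{|C_n-C|>\rho\}\;\ge\;w-\frac{\delta_n}{\pi\rho}.
\]
Thus (b) and (c) hold with $K:=\max\big\{1,\;1-\gamma,\;1/((1-\pi)t_\gamma),\;1/(\pi\rho)\big\}$. \qed

\subsection{Proof of Theorem \ref{thm:ps}}\label{prf:ps}

\noindent\textbf{Upper bound.} This is the argument of \citet[Lemma 6]{PatraSen}, applied with $C_n$ held fixed. Let $\gamma\in(0,1]$ with $\gamma\ge\alpha_0$. By \eqref{eq:char}, $(f-(1-\gamma)f_1)/\gamma$ is a probability density. The c.d.f.\ of $C_n$ under this density is $W:=(H_n-(1-\gamma)H_{L,n})/\gamma$. Hence
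\[
\gamma\,d_n(\Ghat,\Gcheck)\le\gamma\,d_n(\Ghat,W)\le\epsilon_n .
\]
By \eqref{eq:dkw}, $P(\epsilon_n\le b_n)\to1$. On this event every such $\gamma$ is feasible, so $\widehat\alpha_0\le\alpha_0$.

\medskip
\noindent\textbf{Lower bound.} Fix $\gamma<\alpha_0$ and take $s$, $w$ and $K$ from Theorem \ref{thm:ratio}. By part (c), $P(S_n(s)\ge w/2)\to1$. On this event, Lemma \ref{lem:compare} and part (b), both at $t=s$, give
\[
\widehat\alpha_0\ge\gamma-\frac2w\Big(K(\delta_n+\epsilon_n)+2b_n^{2/3}\Big)=\gamma-o_P(1).
\]
Since $\gamma<\alpha_0$ was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:roc}}\label{prf:roc}

Because $\widehat t<Q_n$, we always have $S_n(\widehat t\,)>n^{-q}$. Fix $\gamma<\alpha_0$ and take the constants of Theorem \ref{thm:ratio}. By part (c), $P(S_n(s)>n^{-q})\to1$. On this event $Q_n\ge s$, so $\widehat t\ge t_\gamma$ as soon as $n^{-1}\le s-t_\gamma$. Parts (a) and (b) then give
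\[
\gamma-Kn^q(\delta_n+\epsilon_n)\;\le\;k_n(\widehat t\,)\;\le\;\alpha_0+n^q\epsilon_n .
\]
Both error terms are $o_P(1)$, by the hypotheses and \eqref{eq:dkw}. Since $\gamma<\alpha_0$ was arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:extra}}\label{prf:extra}

This section is not needed for Theorems \ref{thm:ps} and \ref{thm:roc}.

\medskip
\noindent\textbf{Part (a).} Let $\gamma\in(0,1]$ and $V:=(G-(1-\gamma)G_L)/\gamma$. If $\gamma\ge\alpha_0$, then $V$ is the c.d.f.\ of $C$ under the density $(f-(1-\gamma)f_1)/\gamma$. If $\gamma<\alpha_0$, then \eqref{eq:identity} and \eqref{eq:char} give
\[
\gamma\big(V(t_\gamma)-1\big)=\int_{\{C>t_\gamma\}}\big((1-\gamma)f_1-f\big)\,d\mu=\int\big((1-\gamma)f_1-f\big)_+\,d\mu>0,
\]
so $V$ is not a c.d.f.

\medskip
\noindent\textbf{Part (b).} Let $r>0$. If exactly one of $C_n(x)$ and $C(x)$ is at most $t$, then $|C(x)-t|\le r$ or $|C_n(x)-C(x)|>r$. Markov's inequality gives
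\[
\|H_n-G\|_\infty\le2Br+\frac{\delta_n}{(1-\pi)r},\qquad
\|H_{L,n}-G_L\|_\infty\le2Br+\frac{\delta_n}{\pi r}.
\]
Take $r=n^{-\tau/2}$ and combine with \eqref{eq:dkw}. \qed

\section{Lemma}\label{sec:lemma}

The following deterministic inequality bounds C-PS below by the Storey ratio. Its proof is a one--sided form of the classical cubic comparison between the Cram\'er--von Mises and Kolmogorov distances, usually attributed to \citet{ChoiBulgren}. Ties among the scores are allowed.

\begin{Lem}\label{lem:compare}
For every $t$ with $S_n(t)>0$,
\[
\widehat\alpha_0\ge k_n(t)-\frac{2b_n^{2/3}}{S_n(t)}.
\]
\end{Lem}

\begin{proof}
Let $\gamma$ be feasible and put $D:=G_n-(1-\gamma)G_{L,n}-\gamma$. By \eqref{eq:tail}, the number $a:=D(t)$ equals $S_n(t)(k_n(t)-\gamma)$. It suffices to show $a\le2b_n^{2/3}$, since we can then solve for $\gamma$ and take the infimum. We may assume $a>0$.

As $a\le G_n(t)$, the level $G_n(t)-a/2$ is positive. Let $u\le t$ be the smallest point at which $G_n$ is at least this level. The interval $[u,t]$ has $dG_n$-mass $G_n(t)-G_n(u-)\ge a/2$. On this interval $G_n\ge G_n(t)-a/2$ and $G_{L,n}\le G_{L,n}(t)$, so $D\ge a/2$. Moreover $\gamma(\Ghat-\Gcheck)\ge\gamma(\Ghat-1)=D$ everywhere. Feasibility now gives
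\[
b_n^2\;\ge\;\int_{[u,t]}\gamma^2\big(\Ghat-\Gcheck\big)^2\,dG_n\;\ge\;(a/2)^3. \qedhere
\]
\end{proof}

\end{document}
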